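\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hD}{\hat{D}}
\newcommand{\hg}{\hat{\gamma}}
\newcommand{\he}{\hat{\eta}}
\newcommand{\PD}{P_{\hat{D}}}
\newcommand{\PDp}{P_{\hat{D}}^{\perp}}
\newcommand{\se}{\sigma^2_{\eta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Mendelian Randomization with Invalid Instruments:\\ A Short Proof of Li's Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genetic variants used as instruments may act directly on the outcome. Li (2017) placed a Gaussian prior on these direct effects and stated a finite-sample bound on the error of the resulting estimate of the causal effect. In this paper, we prove that bound, with the same assumptions and constants, in a few lines. The proof evaluates one quadratic inequality at two vectors and multiplies the results. It needs no block matrix inversion, and it avoids an unjustified step of the original argument, in which an eigenvalue of a nonsymmetric matrix serves as a norm. We also show that the companion bound stated for a mixture prior is false in general, and we give a valid replacement.
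\end{abstract}

\section{Introduction}

In Mendelian randomization, the effect of an exposure on an outcome is inferred from genetic variants that shift the exposure. A variant that also reaches the outcome by another route is an invalid instrument. If every variant may have such a direct effect, the causal effect is not identified without further restrictions.

Several restrictions have been studied. \citet{Kolesar} and \citet{Egger} suppose that the direct effects are unrelated to the strengths of the instruments. \citet{Kang} suppose that they are sparse and use an $\ell_1$ penalty. \citet{Li} gives them a Gaussian prior, so that the posterior mode is a ridge estimator which leaves the causal effect unpenalized. The main result of that paper, its Theorem 3.2, bounds the error of this estimator in terms of a generalized eigenvalue $c^*$.

Li's proof inverts a $(J+1)\times(J+1)$ block matrix, where $J$ is the number of instruments. It splits the error into two parts, simplifies one by a second use of the block inverse formula, and bounds the other through the spectrum of a nonsymmetric matrix. The last step needs an argument that is not supplied (Section \ref{sec:compare}). We know of no other proof of the theorem. In related work, \citet{AKK} give closed forms for the weights and worst-case bias of a ridge estimator with one unpenalized coefficient, and \citet{TEAM} use a similar ridge fit to order instruments.

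Our proof uses two standard tools. One is the elimination of an unpenalized regressor by projection, due to \citet{FW} and \citet{Lovell}. \citet{Yamada} treats it for ridge regression, and \citet{Kang} apply it to the present model. The other is the variational description of the largest eigenvalue, which \citet{Li} uses to show that $c^*>0$. The rank deficiency of the projected design is also well known \citep{Windmeijer}. What we add is to apply the variational inequality at the null vector of that design as well as at the estimation error. The resulting proof has three features.
\begin{itemize}
\item[(i)] It gives the full theorem, with no condition on the correlation of the instruments.
\item[(ii)] It never solves the normal equations, and it uses no lemma of \citet{Li}.
\item[(iii)] It shows where the equality of the prior variances is needed, which explains why the bound has to be modified for a mixture prior.
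\end{itemize}

Section 2 fixes the notation and the model. Section 3 states the results and compares the two arguments, and Section 4 is a brief discussion. The proofs are in the Appendix, where Section \ref{app:thm} contains the whole proof of the main theorem.

\section{Model set-up}

\subsection{Notation}
The data are a matrix of instruments $Z\in\R^{n\times J}$ of full column rank, an exposure $D\in\R^n$, and an outcome $Y\in\R^n$. We write $\|\cdot\|_2$ for the Euclidean norm and $I$ for an identity matrix. For a nonzero vector $d$, put $P_d=dd^T/d^Td$ and $P_d^\perp=I-P_d$. The largest eigenvalue of a matrix $G$ with real spectrum is $\Lambda_{\max}(G)$. For symmetric matrices, $G\preceq G'$ means that $G'-G$ is positive semidefinite.

\subsection{Model specification}
The model is
\[
D=Z\gamma+v,\qquad Y=D\beta+Z\alpha+\epsilon,
\]
with causal effect $\beta\in\R$, direct effects $\alpha\in\R^J$, and errors $v,\epsilon\in\R^n$. Let $\hg=(Z^TZ)^{-1}Z^TD$ be the first-stage coefficient, let $\hD$ be the fitted exposure, and let $\he=\epsilon+\beta(D-\hD)$. Then
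\begin{equation}\label{model}
\hD=Z\hg,\qquad Y=\hD\beta+Z\alpha+\he .
\end{equation}
Throughout, $\hD\neq0$, as is needed for $\PD$ to be defined. Our bounds are deterministic consequences of (\ref{model}), so the distribution of the errors plays no role.

\section{Handling nuisance parameters: error bounds}

\subsection{A single Gaussian prior}

\subsubsection{Theoretical guarantees}
Fix $\tau^2,\se\in(0,\infty)$ and $\mu_\alpha\in\R^J$. In \citet{Li} all coordinates of $\mu_\alpha$ are equal, but we do not need this. With the prior $N(\mu_\alpha,\tau^2I)$ on $\alpha$, a flat prior on $\beta$, and a Gaussian working likelihood of variance $\se$, the posterior mode is
\begin{equation}\label{ridge}
(\hat\beta^{\mu_\alpha},\hat\alpha^{\mu_\alpha})=\argmin_{(b,a)\in\R^{J+1}}\ \|Y-\hD b-Za\|_2^2+\frac{\se}{\tau^2}\|a-\mu_\alpha\|_2^2 .
\end{equation}
The minimizer exists and is unique, since $\hD\ne0$ makes the quadratic part of the objective positive definite. Put
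\[
A=\frac{Z^T\PD Z}{n\se},\qquad B=\frac1n\Big(\frac{Z^TZ}{\se}+\tau^{-2}I\Big).
\]

\begin{assumption}\label{ass1}
The number $c^*=\Lambda_{\max}(AB^{-1})$ lies in $(0,1)$.
\end{assumption}

\begin{theorem}[Li, 2017, Theorem 3.2]\label{thm}
Under Assumption \ref{ass1},
\begin{equation}\label{bound}
|\hat\beta^{\mu_\alpha}-\beta|\le
\frac{c^*\se\|\hg\|_2\|\alpha-\mu_\alpha\|_2}{\tau^2(1-c^*)\hD^T\hD}
+\frac{c^*\|\hg\|_2\|Z^T\PDp\he\|_2}{(1-c^*)\hD^T\hD}
+\frac{|\hD^T\he|}{\hD^T\hD}.
\end{equation}
\end{theorem}

The next lemma describes the constant in (\ref{bound}) and is not used to prove the theorem. Its first assertion is Lemma 3.3 of \citet{Li}.

\begin{lemma}\label{lem}
In the above setting Assumption \ref{ass1} always holds. Moreover,
\[
\frac{c^*}{1-c^*}\ge\frac{\tau^2\,\hD^T\hD}{\se\|\hg\|_2^2}.
\]
\end{lemma}

Hence the first term of (\ref{bound}) is at least $\|\alpha-\mu_\alpha\|_2/\|\hg\|_2$ for every $n$. The bound is therefore not of order $J/n$ in general, contrary to a remark in \citet{Li}. An error of this size can occur. If $\he=0$ and $\alpha-\mu_\alpha=s\hg$ with $s\in\R$, the objective in (\ref{ridge}) vanishes at $(\beta+s,\mu_\alpha)$, and the error is exactly $|s|$.

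\subsubsection{Comparison with the original argument}\label{sec:compare}
After its block computations, the proof in \citet[Appendix A.1]{Li} uses an inequality of the form
\begin{equation}\label{step}
|\hg^THr|\le\Lambda_{\max}(H)\,\|\hg\|_2\|r\|_2,\qquad H=A(B-A)^{-1},
\end{equation}
and gives no reason for it. The inequality would be immediate if $\Lambda_{\max}(H)$ were the operator norm of $H$. But $H$ has rank one and is usually not symmetric, in which case its norm is strictly larger than $\Lambda_{\max}(H)$.

Inequality (\ref{step}) is nevertheless true, because $\hg$ is an eigenvector of $B-A$ for its smallest eigenvalue. Our proof uses this fact directly. The single line (\ref{product}) then takes the place of (\ref{step}), and the block computations are no longer needed.

\subsection{A mixture Gaussian prior}
Fix $\mu\in\R$, $\nu_0\in(0,1)$, and labels $\xi\in\{0,1\}^J$. Let $\Gamma_\xi$ be diagonal with entries $(\nu_0+(1-\nu_0)\xi_j)\tau^2$. Given the labels, the mixture prior of \citet{Li} is $N(\mu\xi,\Gamma_\xi)$, and the posterior mode is
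\begin{equation}\label{mix}
(\hat\beta^{(\mu,\xi)},\hat\alpha^{(\mu,\xi)})=\argmin_{(b,a)\in\R^{J+1}}\ \|Y-\hD b-Za\|_2^2+\se\|\Gamma_\xi^{-1/2}(a-\mu\xi)\|_2^2 .
\end{equation}
Put $B_\xi=(Z^TZ/\se+\Gamma_\xi^{-1})/n$ and $c^{**}=\Lambda_{\max}(AB_\xi^{-1})$. Corollary 3.5 of \citet{Li} asserts, by appeal to the proof of the main theorem, that if $0<c^{**}<1$ then $|\hat\beta^{(\mu,\xi)}-\beta|$ is at most
\begin{equation}\label{claimed}
\frac{c^{**}\|\hg\|_2}{(1-c^{**})\hD^T\hD}
\Big(\se\|\Gamma_\xi^{-1}(\alpha-\mu\xi)\|_2+\|Z^T\PDp\he\|_2\Big)+\frac{|\hD^T\he|}{\hD^T\hD}.
\end{equation}
Here $\hg$ need not be an eigenvector of $B_\xi-A$, and the assertion is false. Section \ref{app:example} gives a counterexample with two instruments. This shows that (\ref{step}) does require proof. A valid bound follows from Theorem \ref{thm} by rescaling the instruments so that the prior variances become equal.

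\begin{corollary}\label{cor}
We have $0<c^{**}<1$ and
\[
|\hat\beta^{(\mu,\xi)}-\beta|\le
\frac{c^{**}\|\Gamma_\xi^{-1/2}\hg\|_2}{(1-c^{**})\hD^T\hD}
\Big(\se\|\Gamma_\xi^{-1/2}(\alpha-\mu\xi)\|_2+\|\Gamma_\xi^{1/2}Z^T\PDp\he\|_2\Big)+\frac{|\hD^T\he|}{\hD^T\hD}.
\]
\end{corollary}

\section{Discussion}
The identity $\hD=Z\hg$ is the reason that $\beta$ is not identified, and it is also what makes the proof short. Once $\beta$ is eliminated, the squared loss is flat in the direction $\hg$. The curvature of the objective in that direction comes from the penalty alone, and so it is the smallest possible. This is the one structural fact behind (\ref{bound}).

Since the argument is deterministic, it also covers the minimizer (\ref{ridge}) when $\mu_\alpha$, $\tau^2$ and $\se$ are chosen from the data. Like the original theorem, it concerns that minimizer, and it makes no claim about the Monte Carlo EM algorithm of \citet{Li}.

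\appendix
\section*{Appendix}
\section{Proofs of theorems and lemmas}

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}
\begin{proof}
Drop the superscript $\mu_\alpha$, and put
\[
\lambda=\frac{\se}{\tau^2},\qquad \kappa=\frac{c^*}{1-c^*},\qquad \delta=\hat\alpha-\alpha,\qquad M=Z^T\PDp Z+\lambda I=n\se(B-A).
\]
Optimality in $b$ gives $\hD(\hat\beta-\beta)=\PD(\he-Z\delta)$, so the residual in (\ref{ridge}) is $\PDp(\he-Z\delta)$. Optimality in $a$ then gives $Z^T\PDp(\he-Z\delta)=\lambda(\delta+\alpha-\mu_\alpha)$. Thus
\begin{equation}\label{normal}
\hD^T\hD\,(\hat\beta-\beta)=\hD^T\he-\hD^TZ\delta,\qquad M\delta=Z^T\PDp\he-\lambda(\alpha-\mu_\alpha).
\end{equation}

Since $AB^{-1}$ is similar to the symmetric matrix $B^{-1/2}AB^{-1/2}$, we have $A\preceq c^*B$. This rearranges to $A\preceq\kappa(B-A)$, that is,
\begin{equation}\label{quad}
\|\PD Zx\|_2^2\le\kappa\,x^TMx\qquad\text{for all }x\in\R^J.
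\end{equation}

From $Z\hg=\hD$ we get $\PD Z\hg=\hD$ and $M\hg=\lambda\hg$. Also $\lambda M\preceq M^2$, because $M$ is symmetric with all eigenvalues at least $\lambda$. Multiplying the cases $x=\hg$ and $x=\delta$ of (\ref{quad}) therefore gives
\begin{equation}\label{product}
(\hD^TZ\delta)^2=\|\hD\|_2^2\,\|\PD Z\delta\|_2^2\le\kappa^2\|\hg\|_2^2\;\lambda\,\delta^TM\delta\le\kappa^2\|\hg\|_2^2\,\|M\delta\|_2^2 .
\end{equation}
By (\ref{normal}), (\ref{product}) and the triangle inequality,
\[
\hD^T\hD\,|\hat\beta-\beta|\le\kappa\|\hg\|_2\big(\lambda\|\alpha-\mu_\alpha\|_2+\|Z^T\PDp\he\|_2\big)+|\hD^T\he|,
\]
which is (\ref{bound}).
\end{proof}

\subsection{Proof of Lemma \ref{lem}}
\begin{proof}
With $\lambda=\se/\tau^2$, the similarity used above gives
\[
c^*=\max_{\|x\|_2=1}\frac{x^TAx}{x^TBx}=\max_{\|x\|_2=1}\frac{\|\PD Zx\|_2^2}{\|Zx\|_2^2+\lambda}.
\]
The ratio is less than $1$ at every point of the unit sphere, and it is positive at $\hg/\|\hg\|_2$. Hence $0<c^*<1$. The second assertion is (\ref{quad}) at $x=\hg$.
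\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
Let $S=\Gamma_\xi^{1/2}$. The identities (\ref{model}) remain true, with the same $Y$, $\hD$, $\beta$ and $\he$, when $(Z,\hg,\alpha)$ is replaced by $(ZS,S^{-1}\hg,S^{-1}\alpha)$. The substitution $a=Sa'$ turns (\ref{mix}) into (\ref{ridge}) for this design, with $\tau^2=1$ and $\mu_\alpha=\mu S^{-1}\xi$. The matrices $A$ and $B$ become $SAS$ and $SB_\xi S$, and $(SAS)(SB_\xi S)^{-1}=S(AB_\xi^{-1})S^{-1}$ has largest eigenvalue $c^{**}$. Now apply Lemma \ref{lem} and Theorem \ref{thm}.
\end{proof}

\subsection{A counterexample to the bound (\ref{claimed})}\label{app:example}
Let $J=2$ and $n\ge3$, and let $Z$ have centered orthonormal columns. Take
\[
\gamma=(1,1)^T,\quad \alpha=\xi=(1,0)^T,\quad \beta=\mu=0,\quad \se=\tau^2=1,\quad v=\epsilon=0 .
\]
Then $\hg=\gamma$, $\hD^T\hD=2$ and $\he=0$. Put $t=\nu_0/(1+\nu_0)$. The objective in (\ref{mix}) is
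\[
(1-b-a_1)^2+(b+a_2)^2+a_1^2+a_2^2/\nu_0 .
\]
Its minimum over $a$ is $(1-b)^2/2+(1-t)b^2$, so
\[
\hat\beta^{(\mu,\xi)}-\beta=\frac1{3-2t}.
\]
The matrix $AB_\xi^{-1}=\frac12\gamma\gamma^T\operatorname{diag}(1/2,t)$ has rank one and positive trace, so $c^{**}$ equals that trace, $(1+2t)/4$. Hence (\ref{claimed}) equals
\[
\frac{1+2t}{\sqrt2}\cdot\frac1{3-2t}.
\]
If $\nu_0\le1/4$, then $1+2t\le7/5<\sqrt2$, and the error exceeds (\ref{claimed}). This range includes the value $\nu_0=0.001$ used in \citet{Li}. By continuity, the violation persists for all sufficiently small $v$ and $\epsilon$.

\end{document}
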